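\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{frontmatter}

\title{Sharp Implicit-Euler Error Bounds for Narrow Funnels and Weak Input Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Implicit Euler keeps a fully actuated funnel-controlled system of relative
degree one with scalar gain $g>0$ inside its funnel at all nodes, whatever the
step size $h$. The known error constants, however, blow up as the funnel narrows
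or the gain decreases. We determine the accuracy that survives. The reference and
the funnel boundary are Lipschitz, and $V$ bounds their slopes plus the plant
drift, as well as the initial actuation. On finite horizons the error is
$O(h^{2/3})$, with a constant depending only on $V$, the horizon and the
Lipschitz constant of the plant. In dimension at least two the exponent $2/3$ is
optimal, even among deterministic adaptive algorithms with $O(1/h)$ evaluations
of the reference. In dimension one the uniform order is one. For a given gain the
order is one however narrow the funnel is, and in dimension at least two the best
constant grows like $V\sqrt{\kappa/\log\kappa}$ as $\kappa=V/g\to\infty$. Under a
dissipativity condition, a first-order bound independent of the minimal funnel
width holds for all times.
\end{abstract}

\begin{keyword}
Funnel control \sep implicit Euler \sep parameter-uniform convergence \sep
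order reduction \sep sweeping process
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
A funnel controller confines the tracking error $e=y-r$, where $r$ is the
reference, to a ball whose radius $\psi(t)$ is chosen by the designer. The concept
is due to Ilchmann, Ryan and Sangwin \cite{IRS}; see \cite{BIR} for a survey. Much
of its appeal lies in its uniformity: the same law works for arbitrarily narrow
funnels and for an unknown, arbitrarily weak input gain.

Berger, Gernandt and Mitra \cite{BGM} recently studied Euler discretizations of
the closed loop
\begin{equation}\label{eq:system}
 \dot y=f(y)+gu,\qquad u=-\frac{e}{\psi-\|e\|},\qquad y(t)\in\R^m,\quad g>0.
\end{equation}
They showed that implicit Euler stays in the funnel for every step size, every
funnel and every gain. They also proved first-order convergence, but with
constants that are far from uniform. Even for $f=0$, the constant in
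\cite[Thm.~16]{BGM} is at least
\begin{equation}\label{eq:old}
 \frac g2\Bigl(\frac{\sup\psi}{\inf\psi}\Bigr)^{3}
 \Bigl(1+\frac{\|\dot r\|_\infty+\|\dot\psi\|_\infty}{g}\Bigr)^{3},
\end{equation}
see Remark~\ref{rem:compare}. So the scheme is admissible in every funnel. How
accurate is it, uniformly over all funnel widths and gains?

The theory of nonsmooth evolution suggests two answers. As $g\to0$, the closed loop
turns into Moreau's sweeping process for a moving ball, and implicit Euler into
the catching-up algorithm. For Lipschitz moving convex sets, Moreau's estimate
has order $1/2$ \cite{Moreau}, and this order is also obtained for the variants in
\cite{BV,CS}. For a fixed convex set or potential and sufficiently regular
forcing, implicit Euler has order one \cite{Lippold,Rulla,NSV}. The latter results
do not cover the class of \cite{BGM}, where the potential varies in time and
$\dot r$ is merely bounded.

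For $m\ge2$ and bounded initial actuation, the answer is $2/3$. The exponent has
the following heuristic explanation. If the data move with speed $V$, the grid
misses radial displacements of size $Vh$. The direction of $e$ may turn at rate
$V/\psi$, which converts them into a tangential error of size $V^2hT/\psi$ by time
$T$. A weak feedback hardly damps this error until the curvature of the ball takes
effect, at size $\sqrt{Vh\psi}$. For the worst width both expressions equal
$Vh^{2/3}T^{1/3}$.

\paragraph{Contributions}
Let $V$ be the speed bound defined in \eqref{eq:V} below. The upper bounds hold
for every step size and every choice of admissible roots.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item On $[0,T]$ the nodal error is at most $72\exp(L_fT)Vh^{2/3}T^{1/3}$, where
$L_f$ is a Lipschitz constant of the plant. For $m\ge2$, no deterministic
algorithm with $O(T/h)$ adaptively chosen evaluations of $r$ has a better uniform
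order. The catching-up algorithm for Lipschitz moving balls has the same sharp
order.
\item The error is also at most $72\exp(L_fT)V\Lambda(V/g)h$, where
$\Lambda(\kappa)\sim\sqrt{2\kappa/\log\kappa}$. For $m\ge2$ this growth is optimal
among methods with a bounded number of fixed evaluation times per step. Under the
dissipativity assumption of \cite{BGM}, a bound of this type is uniform in time.
\item On finite horizons, order one holds uniformly in the gain if $m=1$, if
$\psi$ has a fixed positive lower bound, or if the variations of $\dot r$ and
$\dot\psi$ have a fixed bound. For $m\ge2$, the dependence on the last two bounds
is sharp.
\end{enumerate}
The main tool is a Lyapunov function that disregards small radial errors when the
trajectory is close to the funnel boundary.

\paragraph{Organization}
Section~\ref{sec:class} fixes the setting and proves two estimates for the funnel
term. Section~\ref{sec:euler} contains the upper bounds and
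Section~\ref{sec:worst} the matching examples. Section~\ref{sec:conclusion}
discusses what remains open.

\paragraph{Notation}
We use the Euclidean norm and inner product, and $a^+:=\max\{a,0\}$,
$a^-:=(-a)^+$. For $\kappa>0$, let $\Lambda(\kappa)>1$ be the solution of
$\Lambda^2\log\Lambda=\kappa$. Then $\Lambda$ is increasing, and
$\Lambda(\kappa)\sim\sqrt{2\kappa/\log\kappa}$ as $\kappa\to\infty$. Differential
equations and inequalities are understood almost everywhere.

\section{System class and estimates for the funnel term}\label{sec:class}
As in \cite{BGM}, $f:\R^m\to\R^m$ is locally Lipschitz, $r$ and $\psi$ are bounded
and Lipschitz on $\R_{\ge0}$, and $\psi_-:=\inf\psi>0$. The initial error
$e_0:=y(0)-r(0)$ satisfies $\|e_0\|<\psi(0)$. Put
\[
 \psi_+:=\sup\psi,\quad Y_1:=\|\dot r\|_\infty,\quad \Psi_1:=\|\dot\psi\|_\infty,
 \quad K:=\{v\in\R^m\mid\|v\|\le\|r\|_\infty+\psi_+\}.
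\]
Let $M_f:=\max_K\|f\|$, and let $L_f\ge0$ be a Lipschitz constant of $f$ on $K$.
Throughout, $V>0$ is any number with
\begin{equation}\label{eq:V}
 V\ge M_f+Y_1+\Psi_1\qquad\text{and}\qquad V\ge g\|u(0)\|.
\end{equation}
With $\gamma(e,p):=ge/(p-\|e\|)$ for $\|e\|<p$, the closed loop reads
$\dot y=f(y)-\gamma(e,\psi)$. For $h>0$ write $t_k:=kh$, $r_k:=r(t_k)$ and
$\psi_k:=\psi(t_k)$. The implicit Euler scheme is
\begin{equation}\label{eq:IE}
 y_k=y_{k-1}+hf(y_k)-h\gamma(e_k,\psi_k),\qquad e_k:=y_k-r_k,\qquad y_0=y(0).
\end{equation}
A solution is \emph{admissible} if $\|e_k\|<\psi_k$ for all $k$. We use two facts
from \cite[Thm.~1 and Prop.~12]{BGM}: system \eqref{eq:system} has a unique global
solution with $\|e\|<\psi$, and \eqref{eq:IE} has an admissible solution for every
$h>0$. From now on, $(e_k)$ is any admissible solution.

The first lemma is the barrier argument of \cite{BGM}, applied to the ratio
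$\|e\|/\psi$ instead of the gap $\psi-\|e\|$.

\begin{lemma}[Actuation bound]\label{lem:act}
We have $\|\gamma(e(t),\psi(t))\|\le V$ for all $t\ge0$ and
$\|\gamma(e_k,\psi_k)\|\le V$ for all $k$. Consequently,
\begin{equation}\label{eq:speed}
 \|\dot e\|+|\dot\psi|\le2V,\qquad \|y_k-y_{k-1}\|\le(M_f+V)h\le2Vh.
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega:=V/(V+g)<1$. Then $\|\gamma(e,p)\|\le V$ is equivalent to
$\|e\|\le\omega p$, and this holds initially. Wherever $\|e\|>\omega\psi$,
\[
 \tfrac{d}{dt}(\|e\|-\omega\psi)\le M_f+Y_1+\Psi_1-\|\gamma(e,\psi)\|<0,
\]
so $\|e\|\le\omega\psi$ for all times. Suppose that
$\|e_{k-1}\|\le\omega\psi_{k-1}$ but $\|e_k\|>\omega\psi_k$. Testing \eqref{eq:IE}
with $e_k/\|e_k\|$ gives the contradiction
\[
 \|e_k\|\le\omega\psi_{k-1}+h(M_f+Y_1-V)
 \le\omega\psi_k+h(M_f+Y_1+\Psi_1-V)\le\omega\psi_k .
\]
The bounds \eqref{eq:speed} follow from \eqref{eq:system} and \eqref{eq:IE}.
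\end{proof}

The difference $\gamma(e,p)-\gamma(\tilde e,p)$ has a nonnegative inner product
with $e-\tilde e$, see \cite[Lem.~2]{BGM}. We have to test it with a vector $x$
that is only close to $e-\tilde e$, and near the boundary the sign can then be
lost. Removing a small radial component from $x$ restores it.

\begin{lemma}[Corrected monotonicity]\label{lem:mono}
Let $\delta>0$, $N\ge1$, $\|e\|,\|\tilde e\|<p$, and let $x\in\R^m$ satisfy
\[
 \|e-\tilde e-x\|\le\delta,\qquad\|x\|\ge10N\delta .
\]
Write $e=\|e\|n$ with $\|n\|=1$, and put $s:=\ip xn$ and $D:=p-\|e\|+4\delta$. Let
$\theta\in[0,1]$, where $\theta=1$ is required if $\|e\|>N^2D$. Define
\begin{equation}\label{eq:q}
 q:=x-\theta sn\quad\text{if }|s|<3\delta,\qquad q:=x\quad\text{otherwise}.
\end{equation}
Then $\Gamma:=\gamma(e,p)-\gamma(\tilde e,p)$ satisfies
\begin{equation}\label{eq:mono}
 \ip q\Gamma\ge\frac{g}{4D}\|x\|^2\qquad\text{and}\qquad
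 \ip q\Gamma\ge\frac gp\bigl(\|x\|^2-3\delta\|x\|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Set $d:=p-\|e\|$, $\tilde d:=p-\|\tilde e\|$, $U:=\|e\|/d$ and
\[
 \xi:=e-\tilde e,\qquad\zeta:=\ip\xi n,\qquad
 \sigma:=\|e\|-\|\tilde e\|=\tilde d-d .
\]
Then $|s-\zeta|\le\delta$ and $-d<\sigma\le\zeta$. Moreover,
$\|\xi\|\ge0.9\|x\|\ge9N\delta$, so that $\ip x\xi\ge\frac89\|\xi\|^2$. Since
$|s\zeta|\le12\delta^2$ for $|s|<3\delta$, we also have, for every
$\theta\in[0,1]$,
\begin{equation}\label{eq:qxi}
 \ip q\xi\ge\|x\|^2-\delta\|x\|-12\delta^2\ge\|x\|^2-3\delta\|x\|\ge0.7\|x\|^2 .
\end{equation}
For the second claim it therefore suffices to show
$\ip q\Gamma\ge\frac gp\ip q\xi$. Direct computation gives
\begin{equation}\label{eq:ids}
 \Gamma=\frac g{\tilde d}(\xi+\sigma Un),\qquad
 \|\xi\|^2=\sigma^2+2\|e\|(\zeta-\sigma),\qquad
 \frac{\sigma}{d\tilde d}=\frac1d-\frac1{\tilde d}.
\end{equation}
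The second identity and $\sigma\le\|e\|$ imply
\begin{equation}\label{eq:radial}
 \sigma U\zeta=\frac{\sigma}{2d}\|\xi\|^2+\frac{\sigma^2(2\|e\|-\sigma)}{2d}
 \ge\frac{\sigma}{2d}\|\xi\|^2+\frac U2\sigma^2 .
\end{equation}

\emph{Case 1: $|s|\ge3\delta$.} Here $q=x$ and $s=\mu\zeta$ with
$\mu\in[\frac34,\frac32]$. By \eqref{eq:ids} and \eqref{eq:radial},
\[
 \ip x\Gamma\ge\frac g{\tilde d}\Bigl[\ip x\xi-\frac\mu2\|\xi\|^2\Bigr]
 +\frac{g\mu}{2d}\|\xi\|^2 .
\]
The bracket is nonnegative. Dropping it gives the first claim, because
$\frac38\cdot0.81>\frac14$. Replacing $d$ and $\tilde d$ by $p$ gives the second.

\emph{Case 2: $|s|<3\delta$.} Now $\sigma\le\zeta<4\delta$, hence $\tilde d<D$. The
vector $q$ is the convex combination $\theta(x-sn)+(1-\theta)x$. It is thus enough
to treat $q=x-sn$ in general, and $q=x$ under the condition $\|e\|\le N^2D$.

For $q=x-sn$ we have $\ip q\Gamma=(g/\tilde d)\ip q\xi$, and both claims follow
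from \eqref{eq:qxi}.

Let $q=x$ and $\|e\|\le N^2D$. If $d<\delta$, then $\|e\|<5N^2\delta$,
$|\sigma|<4\delta$ and $\zeta-\sigma<5\delta$. By \eqref{eq:ids} this gives
$\|\xi\|^2<66N^2\delta^2$, which contradicts $\|\xi\|\ge9N\delta$. Hence
$d\ge\delta$, $D\le5d$ and $U\le5N^2$. From \eqref{eq:radial} we get
\[
 \sigma Us\ge\sigma U\zeta-\delta U|\sigma|
 \ge\frac\sigma{2d}\|\xi\|^2-\frac U2\delta^2 ,
\]
and therefore
\[
 \ip x\Gamma\ge\frac g{\tilde d}
 \Bigl[\ip x\xi-\frac12\|\xi\|^2-\frac U2\delta^2\Bigr]+\frac g{2d}\|\xi\|^2 .
\]
The bracket is at least $\frac7{18}\|\xi\|^2-\frac52N^2\delta^2\ge0$, which proves
the first claim. Since $\tilde d\le p$ and $1/d=(1+U)/p$, the right-hand side is
at least $\frac gp\bigl(\ip x\xi+\frac U2(\|\xi\|^2-\delta^2)\bigr)$. This proves
the second.
\end{proof}

\section{Error bounds for implicit Euler}\label{sec:euler}

\subsection{Error equation and Lyapunov function}
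Put $\delta:=2Vh$. A hat denotes the piecewise linear interpolant of a nodal
sequence. We study $x:=y-\hat y$, which satisfies $x(0)=0$ and
$x(t_k)=e(t_k)-e_k$. For $t\in(t_{j-1},t_j]$ let $\tilde y(t):=y_j$ and
$\tilde e(t):=\psi(t)e_j/\psi_j$. As $\gamma$ is homogeneous of degree zero,
$\gamma(\tilde e,\psi)=\gamma(e_j,\psi_j)$. Hence
\begin{equation}\label{eq:error}
 \dot x=\phi-\Gamma,\qquad\phi:=f(y)-f(\tilde y),\qquad
 \Gamma:=\gamma(e,\psi)-\gamma(\tilde e,\psi).
\end{equation}
We have $y-\tilde y-x=\hat y-y_j$ and
$e-\tilde e-x=(\hat y-y_j)+(r_j-r)+(\psi_j-\psi)e_j/\psi_j$. Thus \eqref{eq:V} and
\eqref{eq:speed} yield
\begin{equation}\label{eq:mismatch}
 \|y-\tilde y-x\|\le\delta,\qquad\|e-\tilde e-x\|\le\delta,\qquad
 \|\phi\|\le L_f(\|x\|+\delta).
\end{equation}

Let $n$, $s$, $D$ and $q$ be the functions of time obtained from
Lemma~\ref{lem:mono} with $p=\psi(t)$ and $\theta=\theta(t)$. We use two cutoffs:
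\begin{align*}
 \theta_1&:=\min\Bigl\{1,\Bigl(\frac{\|e\|}R-1\Bigr)^+\Bigr\},&
 R&:=\max\{2N^2\delta,\psi_-/4\},& N&\ge1,\\
 \theta_2&:=\min\Bigl\{1,\Bigl(\frac{2\log\beta}{\log N}-3\Bigr)^+\Bigr\},&
 \beta&:=\|e\|/D,& N&>1,
\end{align*}
with $\theta_2:=0$ where $\beta=0$. Both are locally Lipschitz and vanish when
$\|e\|$ is small. Both equal one when $\|e\|>N^2D$. For $\theta_1$, this is because
$\|e\|>N^2D$ implies $\|e\|>4N^2\delta$ and $\|e\|>\psi/2$. Consequently,
\eqref{eq:mono} holds for either cutoff whenever $\|x\|\ge10N\delta$.

\begin{lemma}[Lyapunov inequality]\label{lem:W}
For $i\in\{1,2\}$ and $\theta=\theta_i$, the function
\[
 W:=\|x\|^2-\theta\min\{s^2,9\delta^2\}\ge0
\]
is locally Lipschitz. On the set where $\|x\|\ge10N\delta$, it satisfies
\begin{equation}\label{eq:Wdot}
 \dot W\le2\ip q{\phi-\Gamma}+\mathcal R_i,\qquad
 \mathcal R_1:=\frac{14V\delta\|x\|}{R},\qquad
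 \mathcal R_2:=\frac{2V\|x\|^2}{DN^2\log N}.
\end{equation}
\end{lemma}

\begin{proof}
Near the zeros of $e$ we have $W=\|x\|^2$ and $q=x$. Elsewhere $n$ is locally
Lipschitz, with $\|\dot n\|\le2V/\|e\|$ by \eqref{eq:speed}. Almost everywhere, the
derivative of $\min\{s^2,9\delta^2\}$ equals $2s(\ip{\dot x}n+\ip x{\dot n})$ on
$\{|s|<3\delta\}$ and zero on the complement. Therefore
\[
 \dot W\le2\ip q{\dot x}+9\delta^2|\dot\theta|+12V\delta\|x\|\,\theta/\|e\| .
\]
For $\theta_1$ we have $|\dot\theta|\le2V/R$ and $\theta/\|e\|\le1/R$. Since
$\delta\le\|x\|/10$, the last two terms are at most $\mathcal R_1$.

For $\theta_2$ these terms vanish almost everywhere on $\{\beta\le N^{3/2}\}$. On
the complement, $\|e\|>D$ and hence
$|\frac d{dt}\log\beta|\le2V/\|e\|+2V/D\le4V/D$. There the two terms are at most
\[
 \frac{72V\delta^2}{D\log N}+\frac{12V\delta\|x\|}{DN^{3/2}}
 \le\frac{V\|x\|^2}{D}\Bigl(\frac{0.72}{N^2\log N}+\frac{1.2}{N^{5/2}}\Bigr)
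 \le\mathcal R_2,
\]
where we used $\log N\le\sqrt N$.
\end{proof}

\subsection{Finite horizons}

\begin{theorem}[Error bounds for Lipschitz data]\label{thm:main}
Let $V$ satisfy \eqref{eq:V}. For every $h>0$, every admissible solution of
\eqref{eq:IE} and every $k\ge1$,
\begin{equation}\label{eq:main}
 \|e_k-e(t_k)\|\le72\exp(L_ft_k)\,Vh\,
 \min\Bigl\{k^{1/3},\ \Lambda\Bigl(\frac Vg\Bigr),\ 1+\frac{Vt_k}{\psi_-}\Bigr\}.
\end{equation}
In particular, $\|e_k-e(t_k)\|\le72\exp(L_ft_k)Vh^{2/3}t_k^{1/3}$. If $m=1$, then
$|e_k-e(t_k)|\le4\exp(L_ft_k)Vh$.
\end{theorem}

\begin{proof}
Let $w:=\sqrt W$ for one of the two cutoffs. Then $w(0)=0$ and
$w^2\le\|x\|^2\le w^2+9\delta^2$, so
\begin{equation}\label{eq:xw}
 \|x\|\le\max\{w,10N\delta\}+2\delta .
\end{equation}
Where $w>10N\delta$, both \eqref{eq:mono} and \eqref{eq:Wdot} apply, and
$\|x\|\le1.05w$. As $\|q\|\le\|x\|$, we also have there
\[
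 \ip q\phi\le L_f\|x\|(\|x\|+\delta)\le L_f(w^2+9\delta^2+1.05\delta w)
 \le L_fw(w+2\delta).
\]

First take $\theta=\theta_1$. Since $\ip q\Gamma\ge0$, we obtain
$\dot w\le L_f(w+2\delta)+8V\delta/R$ on $\{w>10N\delta\}$. Gr\"onwall's inequality
on each component of this set, together with \eqref{eq:xw}, gives
\[
 \|x(t)\|\le\exp(L_ft)\,\delta\,(12N+8Vt/R)\qquad\forall\,t\ge0 .
\]
For $t=t_k$ and $N=k^{1/3}$, the inequality $R\ge2N^2\delta$ bounds the right-hand
side by $28\exp(L_ft_k)Vhk^{1/3}$. For $N=1$, the inequality $R\ge\psi_-/4$ bounds
it by $64\exp(L_ft_k)Vh(1+Vt_k/\psi_-)$.

Next take $\theta=\theta_2$ and $N=3\Lambda(V/g)$. Then $N^2\log N\ge9V/g$, and
\eqref{eq:mono} gives $\mathcal R_2\le\ip q\Gamma$ on $\{w>10N\delta\}$. Hence
$\dot w\le L_f(w+2\delta)$ on this set, and
\[
 \|x(t)\|\le12N\delta\exp(L_ft)=72\exp(L_ft)Vh\Lambda(V/g).
\]
This proves \eqref{eq:main}.

Finally let $m=1$. Where $|x|>\delta$, the numbers $x$, $e-\tilde e$ and $\Gamma$
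have the same sign, so $\frac d{dt}|x|\le L_f(|x|+\delta)$. Thus
$|x(t)|\le2\delta\exp(L_ft)$.
\end{proof}

\begin{remark}[The initial actuation]
The second condition in \eqref{eq:V} cannot be dropped. Let $m=1$, $f=0$, $r=0$,
$\psi=g=1$ and $e_0\uparrow1$. The gap obeys $\dot d=(1-d)/d$. In the limit, the
exact gap at time $h$ is asymptotic to $\sqrt{2h}$ as $h\to0$, and the numerical
gap to $\sqrt h$.
\end{remark}

More regular data restore order one for all widths and gains. Let $\Var(T)$ be the
sum of the essential variations of $\dot r$ and $\dot\psi$ on $(0,T)$. The proof
adapts the variational technique of Nochetto, Savar\'e and Verdi \cite{NSV}. It can
handle the moving boundary because the potential of $\gamma$ is jointly convex in
the error and the radius.

\begin{theorem}[Derivatives of bounded variation]\label{thm:BV}
In the setting of Theorem~\ref{thm:main}, if $\Var(t_k)<\infty$, then
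\begin{equation}\label{eq:BV}
 \|e_k-e(t_k)\|\le4\exp(L_ft_k)\,Vh\,\sqrt{1+L_ft_k+\Var(t_k)/V}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\varphi(a):=-a-\log(1-a)$ and $\Phi(e,p):=gp\,\varphi(\|e\|/p)$. Being the
perspective of a convex $C^1$ function, $\Phi$ is convex and $C^1$ on the cone
$\{\|e\|<p\}$. Its gradient is $P=(\gamma,\pi)$, where
$\pi=g(\varphi(a)-a\varphi'(a))$ with $a=\|e\|/p$. From
$0\le\varphi(a)\le a\varphi'(a)$ we get $|\pi|\le\|\gamma\|$. So both components of
$P$ are bounded by $V$ along $Z:=(e,\psi)$ and at the points $Z_j:=(e_j,\psi_j)$.

Write $P_j=(\gamma_j,\pi_j):=P(Z_j)$ and
$Q_j:=\ip{Z_j-Z_{j-1}}{P_j-P_{j-1}}\ge0$. On the $j$th step,
$\hat Z=\lambda Z_{j-1}+(1-\lambda)Z_j$ with $\lambda=(t_j-t)/h$. By convexity,
\begin{align*}
 \ip{Z-\hat Z}{P(Z)-P_j}
 &\ge\Phi(Z_j)-\Phi(\hat Z)-\lambda\ip{P_j}{Z_j-Z_{j-1}}\\
 &\ge\lambda\bigl(\Phi(Z_j)-\Phi(Z_{j-1})-\ip{P_j}{Z_j-Z_{j-1}}\bigr)
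 \ge-\lambda Q_j .
\end{align*}
Let $B_j$ be the sum of the variations of $\dot r$ and $\dot\psi$ on
$(t_{j-1},t_j)$. Then $\|r-\hat r\|+|\psi-\hat\psi|\le hB_j/4$ on this step. Since
$x=(e-\hat e)+(r-\hat r)$, it follows that
\begin{equation}\label{eq:xG}
 \ip x\Gamma=\ip{Z-\hat Z}{P(Z)-P_j}-(\psi-\hat\psi)(\pi(Z)-\pi_j)
 +\ip{r-\hat r}\Gamma\ge-\lambda Q_j-\tfrac12VhB_j .
\end{equation}

To sum the $Q_j$, write $(Z_j-Z_{j-1})/h=b_j-(\gamma_j,0)$ with
\[
 b_j:=\Bigl(f(y_j)-\frac{r_j-r_{j-1}}h,\ \frac{\psi_j-\psi_{j-1}}h\Bigr).
\]
In the norm $|(v,c)|_1:=\|v\|+|c|$ we have $|b_j|_1\le V$ and
$\sum_{j<k}|b_{j+1}-b_j|_1\le\Var(t_k)+2L_fVt_k$. Summation by parts and
$2\ip{\gamma_j}{\gamma_j-\gamma_{j-1}}\ge\|\gamma_j\|^2-\|\gamma_{j-1}\|^2$ give
\[
 \frac1h\sum_{j=1}^kQ_j\le V\bigl(2V+\Var(t_k)+2L_fVt_k\bigr)+\frac{V^2}2 .
\]
Combining this with \eqref{eq:error}, \eqref{eq:mismatch} and \eqref{eq:xG}, we find
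for $t\le t_k$ that
\[
 \|x(t)\|^2\le G(t):=V^2h^2\Bigl(\frac52+\frac{2\Var(t_k)}V+2L_ft_k\Bigr)
 +2L_f\int_0^t\|x\|(\|x\|+\delta).
\]
Since $\frac d{dt}\sqrt G\le L_f(\sqrt G+\delta)$, we conclude that
$\|x(t_k)\|\le\exp(L_ft_k)(\sqrt{G(0)}+\delta)$, which implies \eqref{eq:BV}.
\end{proof}

\subsection{Uniformity in time}
The next assumption is \cite[Assumption~3]{BGM}. The normalization $\ell_f\le L_f$
is no restriction, because $L_f$ is itself a one-sided Lipschitz constant.

\begin{assumption}[Dissipativity]\label{ass:osl}
There is $\ell_f\le L_f$ such that $\ip{v-z}{f(v)-f(z)}\le\ell_f\|v-z\|^2$ for all
$v,z\in K$, and $\alpha:=g/\psi_+-\ell_f>0$.
\end{assumption}

\begin{theorem}[Error bound for all times]\label{thm:unif}
In the setting of Theorem~\ref{thm:main}, let Assumption~\ref{ass:osl} hold and put
$g_*:=\min\{g,\alpha\psi_+\}$. Then
\[
 \sup_k\|e_k-e(t_k)\|\le72\,Vh\,
 \Bigl(\Lambda\Bigl(\frac V{g_*}\Bigr)+\frac{5L_f}\alpha\Bigr).
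\]
\end{theorem}

\begin{proof}
Note that $g-g_*=\ell_f^+\psi_+$ and $\alpha=g_*/\psi_++\ell_f^-$. Take
$\theta=\theta_2$ and $N=3\Lambda(V/g_*)$, so that
$\mathcal R_2\le g_*\|x\|^2/(4D)$. Consider times with $\|x\|\ge10N\delta$.
Averaging the inequalities \eqref{eq:mono} with weights $g_*/g$ and $1-g_*/g$ gives
\[
 \ip q\Gamma\ge\frac{g_*}{4D}\|x\|^2+\ell_f^+\bigl(\|x\|^2-3\delta\|x\|\bigr).
\]
The vector $v:=y-\tilde y$ satisfies $\|v-x\|\le\delta\le\|x\|/10$ and
$\|q-v\|\le4\delta$. Hence
\[
 \ip q\phi\le\ell_f\|v\|^2+4L_f\delta\|v\|
 \le\ell_f^+\bigl(\|x\|^2+2.1\delta\|x\|\bigr)-0.8\,\ell_f^-\|x\|^2
 +4.4L_f\delta\|x\| .
\]
Furthermore, $9\delta\le\|e-\tilde e\|<2\psi$ shows that $D\le2\psi_+$. Inserting
these estimates into \eqref{eq:Wdot}, we obtain
\[
 \dot W\le20L_f\delta\|x\|-\Bigl(\frac{g_*}{4D}+\ell_f^-\Bigr)\|x\|^2
 \le20L_f\delta\|x\|-\frac\alpha8\|x\|^2 .
\]
As $\|x\|\ge\sqrt W$, the function $\sqrt W$ never exceeds
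$\delta\max\{10N,160L_f/\alpha\}$. The claim follows from \eqref{eq:xw}.
\end{proof}

\begin{remark}[Comparison of constants]\label{rem:compare}
Let $f=0$ and $A:=Y_1+\Psi_1$. The constant in \cite[Thm.~16]{BGM} is
$L_q/(2\alpha)$, where $L_q\ge g^2\psi_+^2/\eta_0^3$, $\eta_0\le g\psi_-/(A+g)$ and
$\alpha\le g/\psi_+$. This gives \eqref{eq:old}. If $e_0=0$ and $A>0$, then
Theorem~\ref{thm:unif} replaces it by $72A\Lambda(A/g)$. The ratio $\psi_+/\psi_-$
disappears, and the growth in $\kappa=A/g$ drops from $\kappa^2$ to
$\sqrt{\kappa/\log\kappa}$.
\end{remark}

\section{Worst-case study}\label{sec:worst}
We construct two references that agree near all evaluation times but generate
distant solutions. This is the usual adversary argument of information-based
complexity \cite{TWW}. The underlying motion is that of a disc travelling around a
circle. It is known from hysteresis theory, where it shows that the play operator
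of a ball is no better than $1/2$-H\"older on unbounded time intervals
\cite{Krejci}. Here the perturbation must be hidden between the evaluation times,
and it must take effect within the given horizon and against the damping of the
funnel term.

\begin{theorem}[Indistinguishable references]\label{thm:lower}
Let $m\ge2$, $f=0$, $y(0)=0$, $h,V>0$, and $\nu,N\in\N$ with $N\ge1000\nu$. Put
$T:=N^3h$ and $\psi\equiv N^2Vh/(60\nu)$. Let $S\subset[0,T)$ be a finite set that
contains all nodes in $[0,T)$, and assume one of the following.
\begin{enumerate}[label=(\alph*)]
\item Each $[t_k,t_{k+1})$ contains at most $\nu$ points of $S$, and
$V/g\ge2000\nu N^2\log(1+N)$.
\item The set $S$ has at most $\nu N^3$ points, and $V/g\ge500\nu N^3$.
\end{enumerate}
Then there are bounded Lipschitz references $r$ and $r^*$ that coincide on a
neighborhood of $S\cup[T,\infty)$ and have the following properties. For both, the
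initial error lies in the funnel, \eqref{eq:V} holds, and $\Var(T)\le CVN^2$ with
an absolute constant $C$. The corresponding tracking errors satisfy
\begin{equation}\label{eq:lower}
 \max_{k\le N^3}\|e(t_k)-e^*(t_k)\|\ge\frac{NVh}{1000\nu}.
\end{equation}
In case (b), the reference $r$ does not depend on $S$.
\end{theorem}

\begin{proof}
A change of the units of time and length multiplies $V$, $g$ and $\Var(T)$ by the
same factor and preserves the statement. We may therefore assume
\[
 \psi\equiv1,\qquad h=N^{-2},\qquad T=N,\qquad V=60\nu .
\]
Then $g\le h/(32\log(1+N))$ in case (a), and $g\le h/(8N)$ in case (b).

\emph{Step 1: construction.} Divide $[0,N)$ into the windows
$I_j:=[j/N,(j+1)/N)$, $0\le j<N^2$, each consisting of $N$ steps. Call a window
\emph{good} if it contains at most $10\nu N$ points of $S$, and \emph{bad}
otherwise. In case (a) all windows are good. In case (b) at most $N^2/10$ are bad.
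The left endpoint of every window lies in $S$. Hence a good window $I_j$ contains
an open interval of length $h/(10\nu)$ that is disjoint from $S$. Let $\tau_j$ be
its midpoint, and put
\[
 \rho(t):=\sum_{I_j\text{ good}}\bigl(2h-50\nu|t-\tau_j|\bigr)^+,\qquad
 d(t):=\begin{cases}h+\min_j|t-\tau_j|&\text{in case (a)},\\
 h&\text{in case (b)}.\end{cases}
\]
The summands of $\rho$ have disjoint supports of half-width $h/(25\nu)$, so $\rho$
vanishes near $S\cup[T,\infty)$. On $[0,N]$ we have $h\le d\le h+1/N$, and
\begin{equation}\label{eq:window}
 \int_{I_j}\frac gd\le\frac h8\qquad\text{for all }j .
\end{equation}
This is immediate in case (b). In case (a), the point $\tau_i$ nearest to
$t\in I_j$ has $|i-j|\le1$ and lies within distance $1/N$ of $t$. Therefore
$\int_{I_j}1/d\le4\int_0^{1/N}(h+t)^{-1}\,\mathrm dt=4\log(1+N)$.

Let $n(t):=(\cos t,\sin t,0,\dots,0)$, and define on $[0,N]$
\[
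 y(t):=-\int_0^tg\,\frac{1-d}{d}\,n,\qquad r:=y-(1-d)n,\qquad r^*:=r-\rho n .
\]
Extend both references by their common value at $N$. On $[0,N]$, the function $y$
solves \eqref{eq:system} with reference $r$, and $e=(1-d)n$. Both initial
actuations are at most $g/h\le1$. Moreover,
\[
 \dot r^*=\bigl(g-g/d+\dot d-\dot\rho\bigr)n-(1-d+\rho)\dot n ,
\]
and $\dot r$ is given by the same formula with $\rho=0$. Both have norm at most
$4+50\nu\le V$, so \eqref{eq:V} holds. Each scalar term in this formula is bounded
by $V$ and has $O(N^2)$ intervals of monotonicity, while $n$ and $\dot n$ have
variation $N$. Hence $\Var(T)\le CVN^2$.

\emph{Step 2: the difference in the rotating frame.} Let $y^*$ be the solution for
$r^*$, and put
\[
 x:=y^*-y,\qquad s:=\ip xn,\qquad w:=\ip x{\dot n},\qquad
 a:=\frac g{1-\|e^*\|}>0 .
\]
Then $e^*=x+(1-d+\rho)n$ and $\dot x=g\frac{1-d}dn-ae^*$. Consequently,
\begin{equation}\label{eq:frame}
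 \dot s=w+g\,\frac{1-d}d-a\,(1-d+\rho+s),\qquad\dot w=-s-aw .
\end{equation}
The funnel constraint $\ip{e^*}n<1$ gives $s<d-\rho$. In particular,
$s(\tau_j)<-h$ for every good window.

\emph{Step 3: the tangential drift.} Suppose that $\|x\|\le E:=1/(8N)$ on $[0,N]$.
Then $1-d+\rho+s\ge\frac12$, and so
\begin{equation}\label{eq:sdot}
 \dot s\le E+g/d-a/2 .
\end{equation}
Integration over $[0,N]$ and \eqref{eq:window} yield
$\int_0^Na\le2(\frac18+\frac18+E)\le1$.

If $I_{j-1}$ is good, we integrate \eqref{eq:sdot} from $\tau_{j-1}$ and obtain
\[
 s\le-h+\frac{2E}N+\frac h4=-\frac h2\qquad\text{on }I_j .
\]
On all other windows $s\le h$. For $I_0$ this follows from \eqref{eq:sdot} and
$s(0)=0$. For the successor of a bad window it follows from $s<d=h$, since we are
then in case (b). There are at most $N^2/10+1\le N^2/9$ such windows. Thus
\[
 -\int_0^Ns\ge N\Bigl(\frac89\cdot\frac h2-\frac h9\Bigr)=\frac1{3N}.
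\]
The second equation in \eqref{eq:frame} now gives $w(N)\ge\frac1{3N}-E>E$, a
contradiction.

Hence $\|x(t)\|>Nh/8$ for some $t\le N$. By Lemma~\ref{lem:act} we have
$\|\dot x\|\le2V$, so the node $t_k$ nearest to $t$ satisfies
\[
 \|x(t_k)\|\ge\frac{Nh}8-Vh\ge\frac{Nh}{16}\ge\frac{NVh}{1000\nu}.
\]
Since $e^*-e=x$ at the nodes, \eqref{eq:lower} follows.
\end{proof}

By an \emph{algorithm} we mean a deterministic procedure that knows $f$, $g$,
$\psi$ and $y(0)$, and returns approximations of the values $e(t_j)$. It accesses
$r$ only through evaluations. An evaluation at time $t$ returns $r(t)$ and those
derivatives of $r$ that exist at $t$.

\begin{corollary}[Optimality]\label{cor:opt}
Let $m\ge2$, $f=0$ and $\mu\in\N$. There are $c,c'>0$, depending only on $\mu$, such
that the following holds for all $h,V>0$.
\begin{enumerate}[label=(\roman*)]
\item Let $k\ge c'$. Every algorithm with at most $\mu k$ evaluations, possibly
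chosen adaptively, has an error of at least $cVh^{2/3}t_k^{1/3}$ at some node
$t_j\le t_k$, for some data satisfying \eqref{eq:V}.
\item Let $V/g\ge c'$. Every algorithm with evaluation times fixed in advance, at
most $\mu$ per step, has an error of at least $cVh\Lambda(V/g)$ at some node $t_j$
with $j\le\Lambda(V/g)^3$, for some data with gain $g$ satisfying \eqref{eq:V}.
\item For every integer $N\ge1000$ there are data satisfying \eqref{eq:V} and a
node at which implicit Euler has an error of at least $NVh/2000$, while the three
entries of the minimum in \eqref{eq:main} and the square root in \eqref{eq:BV} are
all at most $c'N$.
\end{enumerate}
\end{corollary}

\begin{proof}
If the evaluation times used for $r$ lie in $S\cup[T,\infty)$, then the algorithm
runs identically on $r$ and $r^*$. For one of them, its error is at least half the
bound in \eqref{eq:lower}.

(i) Let $N:=\lfloor k^{1/3}\rfloor$, so that $k\le2N^3$ for large $k$. Take
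$\nu:=2\mu+1$ and $g:=V/(500\nu N^3)$. Run the algorithm on the reference $r$ of
case (b), and let $S$ consist of the nodes and the evaluation times in $[0,T)$.

(ii) Use case (a) with $\nu:=\mu+1$ and the largest $N$ for which
$2000\nu N^2\log(1+N)\le V/g$. Then $N\le\Lambda(V/g)\le90\sqrt\nu\,N$.

(iii) Use case (a) with $\nu=1$, the nodes as $S$, and $V/g=2000N^2\log(1+N)$. For
$k\le N^3$, the four quantities are at most $N$, $45N$, $1+60N$ and
$\sqrt{1+CN^2}$, respectively.
\end{proof}

By (iii), none of the four factors can be replaced by one of smaller order. Since
the gain may be arbitrarily small, the results carry over to the sweeping process.

\begin{corollary}[Catching-up for moving balls]\label{cor:sweep}
Let $C(t)$ be the closed ball with center $r(t)$ and radius $\psi(t)$, let $z_0$ be
an interior point of $C(0)$, and let $V>0$ satisfy $V\ge Y_1+\Psi_1$. Let $z$ be the
solution \cite{Moreau} of the sweeping process, that is, the Lipschitz function
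with $z(0)=z_0$, $z(t)\in C(t)$ and $\ip{\dot z}{z-v}\le0$ for all $v\in C(t)$. Let
$z_k$ be the projection of $z_{k-1}$ onto $C(t_k)$. Then
\[
 \|z_k-z(t_k)\|\le72\,Vh^{2/3}t_k^{1/3}.
\]
For $m\ge2$, the exponent $2/3$ is optimal among bounds independent of the radius.
\end{corollary}

\begin{proof}
Consider \eqref{eq:system} and \eqref{eq:IE} with $f=0$ and $y(0)=z_0$. For
$\|v\|\le p$ we have $\ip{\gamma(e,p)}{v-e}\le\|\gamma(e,p)\|(p-\|e\|)\le gp$.
Together with the variational inequalities for $z$ and $z_k$, this gives
\[
 \ip{\dot y-\dot z}{y-z}\le g\psi_+,\qquad
 \ip{(y_k-z_k)-(y_{k-1}-z_{k-1})}{y_k-z_k}\le hg\psi_+ .
\]
Hence $\|y(t_k)-z(t_k)\|^2$ and $\|y_k-z_k\|^2$ are at most $2g\psi_+t_k$, whatever
the reference. For small $g$ condition \eqref{eq:V} holds, and letting $g\to0$ in
Theorem~\ref{thm:main} proves the bound. The same comparison transfers
\eqref{eq:lower}, with $\nu=1$ and sufficiently small $g$, to the sweeping process,
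up to a factor $1/2$. As $(z_k)$ depends only on nodal data, optimality follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For Lipschitz data, a fixed speed bound $V$ and a fixed Lipschitz constant of the
plant, implicit Euler converges on finite horizons uniformly over all funnel
widths and gains. The uniform order is one for scalar systems and exactly $2/3$
for multivariable systems. Order is lost only when a weak gain, a narrow funnel
and rough data occur together. In the worst case, neither higher-order formulas
nor deterministic step-size control can recover it at comparable cost.

These are worst-case statements. The extremal data depend on $h$, and each fixed
problem is solved with order one, as shown in \cite{BGM}. We have not optimized
the absolute constants. The lower bounds do not cover randomized algorithms or
algorithms with access to integrals of the reference, and the lower bound of order
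$\Lambda(V/g)$ is proved only for fixed evaluation times. Lemma~\ref{lem:mono}
relies on the radial form of the feedback, so the uniform order for matrix gains,
other funnel shapes and higher relative degree is not determined here.

\end{document}
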